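# When Distance Can Replace Time: The Price of Time-Invariant Policies in Finite-Horizon Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal policies for finite-horizon tasks depend on time. Policy search often omits time, on the grounds that an increasing state, such as the distance travelled, can stand in for it. We study the cost of this omission in continuous time, when one of the $n$ states increases strictly and the initial state has a bounded, compactly supported density. For $n\ge3$ and no noise, smooth time-invariant policies come arbitrarily close to the optimal expected return. This holds for smooth nonlinear plants with bounded inputs, under a linear controllability condition. For $n\le2$ the conclusion fails. We then consider fully actuated minimum-energy problems with white noise of amplitude $\sigma$, whose optimal feedback is Lipschitz and depends nondegenerately on time. For $n\ge3$, the smallest loss of a time-invariant policy is $\sigma^{4(n-1)/(2n+1)+o(1)}$ as $\sigma\to0$. The lower bound covers all measurable policies of linear growth. The matching upper bound stores the starting position in the other states, using a system of thin branching tubes.**

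***Index Terms*—Finite-horizon control, near-optimality, policy search, stochastic control, time-invariant feedback.**

## I. Introduction

Data-efficient policy search depends on choosing a small class of controllers. Feng, Buşoniu, Guerra and Mohammad [1] learn an energy-optimal assistance for a wheelchair with three states: distance, velocity and fatigue. The horizon is finite, so the optimal policy varies with time. Their learned policy does not, and they justify this choice by the monotonicity of the distance.

For one initial state and no disturbance, the justification is correct: distance determines time. For a range of initial states it is incomplete, because a given point may be the start of one trial and the middle of another. No amount of data can recover what a policy loses by confusing the two. This paper determines how large that unavoidable loss is.

We assume throughout that the initial state has a bounded density and that the distance increases strictly. There are three results.

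1. With $n\ge3$ states and no noise, the loss can be made arbitrarily small for smooth plants satisfying a controllability condition. One bounded input is enough (Theorem 1).
2. With one or two states, the loss can stay bounded away from zero, even in a linear-quadratic problem (Theorem 2).
3. For regular, nondegenerate, fully actuated minimum-energy problems with $n\ge3$ and noise amplitude $\sigma$, the loss has the exact exponent $4(n-1)/(2n+1)$ in $\sigma$ (Theorem 3). For three states this is $8/7$.

The harm caused by omitting time is documented in reinforcement learning [2]. Restricted time dependence has been studied for linear gains [3], and stationary policies have been compared with nonstationary ones in finite Markov decision processes [4]. Autonomous vector fields can transport one measure to another [5], but this matches the endpoint distributions rather than the trajectories. The fact that autonomous trajectories cannot cross motivates adding states in [6], whereas we add none. The energy cost of noisy clocks is studied in [7] for a different model. To our knowledge, neither the dimension threshold nor the exponent was known for this control problem.

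Several ideas come from elsewhere. Using the state to pass information to a memoryless controller goes back to Witsenhausen [8]. Thin tubes in dimension three appear in Shnirelman's work on fluid flows [9], and dyadic branching in that of Kohn and Müller [10]. The logarithmic transformation is due to Fleming [11].

Section II sets up the two models. Sections III and IV prove Theorems 1 and 2. Section V states Theorem 3 and proves its lower bound, Section VI proves its upper bound, and Section VII concludes.

**List of symbols**

| Symbol | Meaning |
|---|---|
| $x=(s,y)$ | State, with distance $s\in\mathbb R$ and $y\in\mathbb R^k$, $k=n-1$ |
| $T,\ \mu$ | Horizon and initial distribution |
| $R,\ \pi$ | Return and time-invariant policy |
| $v(t,x),\ b(x)$ | Optimal and time-invariant closed-loop drifts |
| $L(b),\ \Delta(\sigma)$ | Loss of $b$ and its infimum |
| $\mathbb B(x,w)$ | Ball of centre $x$ and radius $w$ |
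| $c,\ C$ | Positive constants independent of $\sigma$ and $b$, which may change between lines |

## II. Modelling and Problem Statement

The distribution $\mu$ has a bounded density and compact support. The return is

$$R=\Psi(x(T))+\int_0^T r(t,x,u)\,dt. \tag{1}$$

### A. Noise-Free Plant

The first model is $\dot x=F(x,u)$, with $u$ in a compact convex set $U$. Let $R^*(x)$ be the supremum of (1) over measurable controls from $x$. Let $R^\pi(x)$ be the return of $u=\pi(x)$.

*Assumption 1:* The field $F=(F_1,F_\perp)$ is smooth and bounded, with bounded first derivatives, and $F_1\ge c_0>0$. The rewards $r$ and $\Psi$ are locally Lipschitz. For some $u_0$ in the interior of $U$, the linearization of

$$dy/ds=F_\perp/F_1 \tag{2}$$

along each trajectory with $u\equiv u_0$ is controllable on every interval.

### B. Minimum-Energy Problem With Disturbances

The second model is

$$dX_t=(f(X_t)+u_t)\,dt+\sigma\,dW_t,\qquad r=-\tfrac12|u|^2-\ell(t,x),$$

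where $u_t\in\mathbb R^n$, $f$ is Lipschitz and $W$ is a standard Brownian motion. Suppose that the Hamilton–Jacobi–Bellman equation has a classical solution $V$ with $\nabla V$ Lipschitz in $x$. The optimal closed-loop drift is then $v=f+\nabla V$.

A time-invariant policy gives the drift $b=f+\pi$. By Itô's formula and completion of the square, its expected return falls short of the optimum by

$$L(b)=\tfrac12\,\mathbb E\int_0^T|b(X_t)-v(t,X_t)|^2dt,\qquad dX_t=b(X_t)\,dt+\sigma\,dW_t,\quad X_0\sim\mu. \tag{3}$$

The *price of time invariance* $\Delta(\sigma)$ is the infimum of $L(b)$ over Borel fields of at most linear growth. From now on we use only (3), with $v$ a given field.

Let $\varphi_t(x,\tau)$ be the solution of $\dot x=v$ at time $t+\tau$, started from $x$ at time $t$. The curves $\varphi_0(x,\cdot)$ with $x\in\operatorname{supp}\mu$ are called *nominal*.

*Assumption 2:* The field $v$ is locally Lipschitz in $(t,x)$ and globally Lipschitz in $x$, uniformly in $t$. Its first component is at least $c_0>0$ along nominal trajectories.

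*Assumption 3:* The density of $\mu$ is bounded below by a positive constant on a ball $\mathbb B_0$. For some $t_0,T_1>0$ with $t_0+T_1<T$,

$$\max_{\tau\le T_1}|\varphi_t(x,\tau)-\varphi_{t'}(x,\tau)|\ge c|t-t'|\qquad(x\in\mathbb B_0,\ \ t,t'\in[0,t_0]). \tag{4}$$

Assumption 3 says that the starting time matters. It holds if $v$ is $C^1$, the density is bounded below near a point, and $\partial_tv\ne0$ somewhere on the nominal trajectory from that point. Indeed, $\partial_t\varphi_t$ solves a linear equation forced by $\partial_tv$, so it cannot vanish identically.

*Example:* Take $f=\ell=0$ and $\Psi=-\frac12\sum_iq_i(x_i-x_i^{\rm ref})^2$ with $q_i>0$, which is the type of return used in [1]. For every $\sigma$,

$$v_i(t,x)=\frac{x_i^{\rm ref}-x_i}{T-t+1/q_i}.$$

Assumptions 2 and 3 hold when $\mu$ is uniform on a closed ball in $\{s<x_1^{\rm ref}\}$.

### C. Two Reductions

Write $e_t=b(X_t)-v(t,X_t)$ and $Z=\int_0^T|e_t|\,dt+\sigma\sup_{t\le T}|W_t|$. Gronwall's inequality gives, for $t+\tau\le T$,

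$$|X_{t+\tau}-\varphi_t(X_t,\tau)|\le CZ,\qquad \mathbb EZ^2\le C(L(b)+\sigma^2). \tag{5}$$

Suppose that two fields are Lipschitz in $x$ and agree along nominal trajectories. By (5), they differ by at most $CZ$ at $(t,X_t)$. Their values of $L(b)+\sigma^2$ are therefore within a constant factor of each other.

We use this to simplify $v$. Project its argument $x$ onto a large ball, and its value onto a large compact convex subset of $\{v_1\ge c_0\}$. We may thus assume that **$v$ is bounded and Lipschitz, with $v_1\ge c_0$ everywhere**. For $t>T$, set $v(t,\cdot)=v(T,\cdot)$.

This change preserves (4), provided that we first shrink $\mathbb B_0$ and $t_0$. After shrinking, every point of $[0,t_0]\times\mathbb B_0$ lies on a nominal trajectory starting well inside the original ball.

## III. Near-Optimality Without Noise

***Theorem 1:*** *Let $n\ge3$ and let Assumption 1 hold. For every $\varepsilon>0$ there is a smooth $\pi:\mathbb R^n\to U$ such that*

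$$\mu\{x:R^\pi(x)<R^*(x)-\varepsilon\}\le\varepsilon.$$

*Consequently, $\sup_\pi\int R^\pi d\mu=\int R^*d\mu$.*

*Proof:* We construct finitely many disjoint bundles of near-optimal trajectories.

*Step 1: Cells.* Regard controls as functions of $s$. Every initial state $x$ has a smooth $\varepsilon/2$-optimal control $u_x(s)$. Moving the initial state by $O(\rho)$, or changing the control over a distance $O(\rho)$, changes the return by $O(\rho)$, uniformly in the control. Fix $\rho$ so small that $u_x$ remains $\varepsilon$-optimal after such changes.

Divide the space into slabs $p-\rho\le s<p$, with $p\in\rho\mathbb Z$. In each slab, replace $y$ by the coordinate $z$ that it would reach at $s=p$ under $u_0$. Equation (2) becomes

$$dz/ds=B(s,z)(u-u_0)+O(|u-u_0|^2).$$

A *cell* is the part of a slab in which $z$ belongs to a given closed cube of side at most $\rho$. Choose finitely many disjoint cells carrying mass at least $1-\varepsilon/4$. At the end of each slab, reserve two short consecutive intervals $I_1,I_2$. Make them so short that the initial states over them have total mass at most $\varepsilon/4$, and discard those states.

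*Step 2: Compression.* Fix a centre $\bar z$ and a nonzero smooth bump $\chi\ge0$ supported inside $I_1$. Set

$$\Gamma(s)=\int_{-\infty}^s\chi(\xi)\,B(\xi,\bar z)B(\xi,\bar z)^{\mathsf T}d\xi.$$

Its final value $\Gamma$ is positive definite, uniformly over centres in the cube. Use the norm $(z^{\mathsf T}\Gamma^{-1}z)^{1/2}$. For $z_0$ in the ellipsoid of small radius $\nu$ about $\bar z$, apply

$$u=u_0-(1-\nu^{2/3})\,\chi(s)B(s,\bar z)^{\mathsf T}\Gamma^{-1}(z_0-\bar z).$$

The map $z_0\mapsto z(s)$ fixes $\bar z$ and has derivative

$$I-(1-\nu^{2/3})\Gamma(s)\Gamma^{-1}+O(\nu).$$

The main term is self-adjoint for the chosen norm, with spectrum in $[\nu^{2/3},1]$. For small $\nu$, the map is therefore an embedding at every $s$. Its image stays within radius $\nu(1+O(\nu))$ and ends within radius $C\nu^{5/3}$. Repeating the operation on $I_2$ gives a final radius $\zeta\le C\nu^{25/9}$.

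By Vitali's covering theorem, all but an arbitrarily small part of the cube can be covered by finitely many such ellipsoids. We can require that their dilates by a fixed factor slightly above one be disjoint and inside the cube, and that their radii $\nu_i$ be arbitrarily small. Since $k\ge2$ and $\sum_i\nu_i^k\le C$,

$$\sum_i\zeta_i^{k-1}\le C\max_i\nu_i^{7/9}. \tag{6}$$

Beyond $s=p$, give all these trajectories one common smooth control. It starts from $u_0$ and equals $u_x$ after $s=p+\rho$, for one point $x$ of the cell. Continue to a distance that cannot be reached in time $T$.

The result is a compact embedded bundle parametrized by $(s,z_0)$. Beyond $p$, it lies in open tubes of radii $C\zeta_i$ around uniformly Lipschitz curves.

*Step 3: Separation.* Treat the cells in order of decreasing $p$. A new bundle can meet an earlier one only within its own thin tubes. A tube of radius $C\zeta$ is covered by $C/\zeta$ balls of radius $C\zeta$. On each earlier bundle, the label $z_0$ is a Lipschitz function of the state.

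The earlier trajectories that meet the new tubes therefore have labels of volume at most $C'\sum_i\zeta_i^{k-1}$, where $C'$ does not depend on the new radii. By (6), this is as small as we wish. Delete those trajectories. The total mass lost in Steps 2 and 3 can be kept below $\varepsilon/2$.

The remaining bundles are compact and disjoint. Near each, its control is a smooth $U$-valued function of the state. A partition of unity joins these functions into $\pi$, which takes values in $U$ by convexity. By uniqueness of solutions, $\pi$ reproduces every remaining trajectory. The last assertion follows because returns are bounded. ∎

## IV. The Obstruction With One or Two States

***Theorem 2:*** *Let Assumption 2 hold, and suppose that either*

1. *$n=1$ and Assumption 3 holds; or*
2. *$n=2$ and two nominal trajectories pass through the same point, at times in $(0,T)$, with linearly independent velocities.*

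*Then $\Delta(\sigma)\ge c>0$ for all sufficiently small $\sigma>0$.*

*Proof:* Otherwise $L(b)+\sigma^2$, and hence $\mathbb EZ^2$, can be made arbitrarily small.

In case 1, (5) gives a point $x\in\mathbb B_0$ from which the process closely follows $\varphi_0(x,\cdot)$ with probability at least $0.9$. Now condition on $X_0$ being near the point whose nominal trajectory reaches $x$ at time $t_0$. With probability at least $0.9$, the process first hits $x$ near time $t_0$ and then closely follows $\varphi_{t_0}(x,\cdot)$. The strong Markov property contradicts (4).

In case 2, take a small disc around the crossing. Consider the two nominal arcs that start inside the disc just before the crossing and end just outside it. They leave the disc transversally at distinct points $z,z'$. Any two continuous paths sufficiently close to these arcs intersect before leaving the disc.

By (5) and the Markov property, there are points $x,x'$ from which the process stays this close to the respective arcs with probability at least $0.9$. Let $H$ be the probability of leaving the disc nearer to $z$ than to $z'$, as a function of the starting point. It is continuous inside the disc, with $H(x)\ge0.9$ and $H(x')\le0.1$.

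The process $H(X_t)$ is a martingale until the exit. By the maximal inequality, it stays above $1/2$ from $x$, and below $1/2$ from $x'$, each with probability at least $0.8$. So there is a path close to the first arc on which $H>1/2$, and a path close to the second on which $H<1/2$. These paths intersect, which is a contradiction. ∎

The planar argument is in the spirit of the crossing inequalities in [12].

Theorem 2 applies to the Example when $n=1$. It also applies when $n=2$ and $q_1\ne q_2$, because $v_2/v_1$ then changes with time wherever $y\ne x_2^{\rm ref}$. Letting $\sigma\to0$ gives the same bound without noise, for bounded smooth policies. The Example with $u$ restricted to a large box in $\{u_1\ge c_0/2\}$ satisfies Assumption 1. Hence the condition $n\ge3$ in Theorem 1 cannot be removed.

## V. The Price of Time Invariance Under Noise

***Theorem 3:*** *Let $n\ge3$ and*

$$\alpha=\frac{4(n-1)}{2n+1}.$$

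*Under Assumption 2, for every $\kappa>0$ and all sufficiently small $\sigma>0$,*

$$\Delta(\sigma)\le C_\kappa\,\sigma^{\alpha-\kappa}. \tag{7}$$

*This bound is achieved by bounded smooth drifts. If Assumption 3 also holds, then for all sufficiently small $\sigma>0$,*

$$\Delta(\sigma)\ge c\,\sigma^\alpha. \tag{8}$$

The proofs use $v$ only through the bounds in the assumptions. The theorem therefore also applies when $v$ depends on $\sigma$ and those bounds are uniform. Since $\alpha<2$, the term $\sigma^2$ in Section II-C is harmless.

*Remark 1:* The exponent has an informal explanation. A loss of $\rho^2$ allows errors of order $\rho$ in time and position, which calls for $\rho^{-n}$ tubes. A trial that starts inside a tube misreads the time, so the total volume of the tubes must be at most $\rho^2$. Their width $w$ thus satisfies $w^{n-1}\lesssim\rho^{n+2}$. Keeping the state in a tube costs $\sigma^4/w^2$, so $w\gtrsim\sigma^2/\rho$. The two conditions meet at $\rho^2=\sigma^\alpha$.

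To prove (8), fix $a\in(0,1]$, set $\rho=a\sigma^{\alpha/2}$, and suppose that $L(b)\le\rho^2$. Define

$$h=\sigma^2/\rho^2,\qquad w=\sigma\sqrt h=\sigma^2/\rho.$$

Because $4/7\le\alpha/2<1$, as $\sigma\to0$ we have

$$h\to0,\qquad \rho^3\le w\le\rho,\qquad \sigma^{3/2}=o(w).$$

Also, $\mathbb EZ^2\le C\rho^2$. The constants below do not depend on $a$.

### A. Each Time Window Uses a Small Set

For $t\in[t_0/2,t_0]$ and a large constant $K$, define

$$A_t=\Big\{x\in\mathbb B_0:\ \mathbb P_x\Big(\max_{\tau\le T_1}|X_\tau-\varphi_t(x,\tau)|<K\rho\Big)>\tfrac12\Big\}.$$

These are the states from which the policy behaves as if the time were $t$. They have three properties.

First, if $x\in A_t\cap A_{t'}$, the two defining events intersect. By (4), $|t-t'|\le CK\rho$.

Second, if $X_0\in A_t$, then (4) and (5) give $Z\ge c$ with conditional probability above $1/2$. The density is bounded below on $\mathbb B_0$, so $\operatorname{vol}(\bigcup_tA_t)\le C\rho^2$.

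Third, time invariance, the Markov property and (5) give

$$\mathbb P(X_t\in\mathbb B_0\setminus A_t)\le2\,\mathbb P(CZ\ge K\rho)\le C/K^2.$$

We may take $t_0$ so small that $\mathbb P(X_t\in\mathbb B_0)\ge c$. Fixing $K$ large, we obtain $\mathbb P(X_t\in A_t)\ge p_0$ for a constant $p_0>0$.

Divide $[t_0/2,t_0]$ into equal intervals $I$ of length between $\rho$ and $2\rho$, and put $A_I=\bigcup_{t\in I}A_t$. The first two properties imply $\sum_I\operatorname{vol}A_I\le C\rho^2$. By averaging, some interval satisfies all three bounds

$$\operatorname{vol}A_I\le C\rho^3,\qquad \mathbb E\int_I|e_t|^2dt\le C\rho^3,\qquad \frac1{|I|}\int_I\mathbb E\int_{t-h}^t|e_\tau|^2d\tau\,dt\le C\sigma^2. \tag{9}$$

Fix such an interval.

### B. Noise Makes the Set Thick

For a small $\eta>0$, let

$$A'=\{x\in A_I:\operatorname{vol}(A_I\cap\mathbb B(x,w))\le\eta w^n\}.$$

Every cube of diameter $w$ meets $A'$ in volume at most $\eta w^n$. Summing over a grid of cubes, every Gaussian law with covariance $w^2I$ gives $A'$ probability at most $C\eta$.

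Condition on the past at time $t-h$. On $[t-h,t]$, compare $X$ with the curve $\varphi_{t-h}(X_{t-h},\cdot)$ plus $\sigma$ times a Brownian motion. The endpoint of the second process is such a Gaussian. By Girsanov's theorem and Gronwall's inequality, the expected relative entropy of the first law with respect to the second is at most

$$C\sigma^{-2}\,\mathbb E\int_{t-h}^t|e_\tau|^2d\tau+Ch^2.$$

By (9), its average over $t\in I$ is bounded. Now use the entropy inequality

$$P(A')\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A'))}.$$

For a sufficiently small constant $\eta$, it gives

$$\frac1{|I|}\int_I\mathbb P(X_t\in A_I\setminus A')\,dt\ge p_0/2. \tag{10}$$

### C. Forward Motion Makes the Set Long

Let $E$ be the event on which $Z\le K'\rho$, $\int_I|e_t|^2dt\le K'\rho^3$, and the $1/3$-Hölder constant of $W$ on $[0,T]$ is at most $K'$. Choose the constant $K'$ so that $\mathbb P(E^c)\le p_0/4$.

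On $E$, suppose that the process visits $\mathbb B(x,w)$ at two times in $I$ that differ by $\tau$. Its first coordinate gives

$$c_0\tau\le2w+C\sqrt{\tau\rho^3}+C\sigma\tau^{1/3}.$$

Hence $\tau\le C(w+\rho^3+\sigma^{3/2})\le Cw$. So during $I$, the process spends at most time $Cw$ in this ball.

On $E$, a visit also requires $|\varphi_0(X_0,\min I)-x|\le C\rho$. This has probability at most $C\rho^n$, because the nominal flow is bi-Lipschitz and $\mu$ has a bounded density. By (9), (10) and Fubini's theorem,

$$c\rho w^n\le\mathbb E\Big[\mathbf 1_E\int_I\operatorname{vol}\big(A_I\cap\mathbb B(X_t,w)\big)\,dt\Big]\le C\rho^3\cdot w\cdot\rho^n.$$

Thus $\sigma^{2(n-1)}\le C\rho^{2n+1}=Ca^{2n+1}\sigma^{2(n-1)}$. This is impossible for a small enough constant $a$, which proves (8). ∎

## VI. A Policy With the Optimal Exponent

We now prove (7). Each small cell of initial states receives a tree of tubes. Inside a tree, distance determines time up to an error $O(\rho)$. We separate the trees, and then construct a feedback that keeps the state inside them.

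Fix an integer $J\ge k$, on which constants may now depend. Set

$$\rho=\sigma^{\alpha/2},\quad \theta=\rho^{3/k},\quad N=\lfloor\log_4(1/\rho)\rfloor,\quad M=2^{N/J},$$

$$\lambda_g=4^{g-N}\quad(0\le g\le N),\qquad \delta_j=\theta\rho M^{-j}\quad(0\le j\le J).$$

Then $\sigma^2=\theta\rho^2$, $\rho\le\lambda_0<4\rho$ and $M\le\rho^{-1/(2J)}$. As $\sigma\to0$, we have $M\to\infty$ and $M^2\theta\to0$. A *curve* will mean the graph of a Lipschitz function $y(s)$ on a compact interval.

### A. Trees and Routes

The *cells* are now the cubes of the grid $\rho\mathbb Z^n$ that meet $\operatorname{supp}\mu$. Cell $a$ has distance range $[p_a-\rho,p_a)$. Let $x_a(t)$ solve $\dot x=v$ from its lowest corner at time zero.

Write this trajectory as $y=Y_a(s)$. Let $\Theta_a(s)$ be the time and $\beta_a(s)$ the velocity at distance $s$. All three functions are uniformly Lipschitz. The *offset* of a point is $y-Y_a(s)$. Fix a constant $S\ge\max_ap_a+T\sup|v|+3$.

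For each cell, take a cube of offsets with side $C_0\rho$ and centre uniformly distributed in $[0,\rho]^k$. The centres are independent. Choose $C_0$ so that the cube contains the offsets of all points of the cell.

The *nodes* of generation $g$ are the centres of its $2^{k(N-g)}$ dyadic subcubes of side $C_0\rho\sqrt{\lambda_g}$. Place them at $s=p_a-\rho^{3/2}$ if $g=0$, and at $s=p_a+\lambda_g$ otherwise.

An *edge* of generation $g<N$ joins a node to its parent, with offset linear in $s$. The edge of generation $N$ continues from the root to $s=S+2$ with constant offset. A generation-$g$ edge has length comparable to $\lambda_g$, and

$$\int|y'-Y_a'|^2ds\le C\rho^2. \tag{11}$$

Give it the *class* $j=\lceil J(N-g)/N\rceil$, so that

$$\delta_j\le\theta\rho\sqrt{\lambda_g}\le M\delta_j. \tag{12}$$

For a point $x=(s,y)$ of cell $a$, define its *route* as follows.

1. If $s>p_a-2\rho^{3/2}$, first move backwards by $2\rho^{3/2}$ at constant $y$.
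2. Move to the generation-0 node with the nearest offset, with offset linear in $s$.
3. Follow the edges to $s=S+2$.

The first two parts are *approach curves*, and have class $J+1$. Let $l(x)\ge\rho^{3/2}$ be the length in $s$ of the second part. Its offset changes by at most $C\rho^{3/2}$. All edges and approach curves therefore have uniformly bounded slopes. We give them the *colour* $a$.

Call a point *crowded for $a$* if, for some $j$, it lies within $M^2\delta_j$ of a class-$j$ edge of another colour. Let $Q(x)$ be the number of crowded curve endpoints on the route of $x$, plus the length of its crowded part. These definitions always refer to the original curves.

*Lemma 1:* The centres can be chosen so that every ball of radius $\delta_j$ meets at most $C$ edges of class $j$, and

$$\int Q\,d\mu\le CNM^{2k}\rho^2. \tag{13}$$

*Proof:* Fix a point $z$. If a generation-$g$ edge of colour $a$ can pass within $\rho$ of $z$, then $|x_a(t)-z|\le C\rho$ for some $t\in\rho\mathbb Z$ with $0\le t\le C\lambda_g$. The flow is bi-Lipschitz, so each such $t$ allows boundedly many cells. Hence at most $C\lambda_g/\rho$ trees are concerned.

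One edge of class $j$ passes within $M^2\delta_j$ of $z$ with probability at most $C(M^2\delta_j/\rho)^k$. A tree has $\lambda_g^{-k/2}$ edges of generation $g$. By (12), they contribute at most $CM^{2k}\theta^k=CM^{2k}\rho^3$ together.

Summing over trees and generations, the expected number of trees that crowd $z$ is at most $CM^{2k}\rho^2$. A route is independent of the other trees, and has bounded length and $O(N)$ endpoints. This gives (13) in expectation.

By independence, $m$ trees crowd $z$ with probability at most $(CM^{2k}\rho^2)^m\le(C\rho)^m$. A $\delta_J$-net of the region containing the trees has at most $\rho^{-C}$ points. For a large constant $m$, with probability tending to one, no net point is crowded by $m$ trees. A $\delta_j$-ball then meets class-$j$ edges from fewer than $m$ trees.

Within one tree, the ball meets at most two generations. Each edge keeps its offset in its parent's cube, whose side exceeds $\delta_j$. The ball therefore meets boundedly many class-$j$ edges of that tree. Markov's inequality for $\int Q\,d\mu$ completes the proof. ∎

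### B. Separating the Trees

The next lemma is where $n\ge3$ is essential.

*Lemma 2:* Let $k\ge2$. Consider a finite family of coloured curves with slopes at most $A$, such that every ball of radius $\delta$ meets at most $m$ of them. There is $\gamma=\gamma(k,A,m)>0$ for which the following hold.

(a) The curves can be moved so that different colours are at least $\gamma\delta$ apart.

(b) With the family held fixed, any further curve of slope at most $A$ can be moved to distance at least $\gamma\delta$ from all members of other colours.

In both cases the displacement is in $y$, has size at most $\delta$, and is linear between points of $\delta\mathbb Z$. Its values at those points lie in a fixed set whose size is bounded in terms of $k,A,m$. A point moves only if it is within $C\delta$ of a member of another colour.

*Proof:* Cut the curves into pieces at $s\in\delta\mathbb Z$. Call two pieces of different colours *close* if their distance is at most $3\delta$. At both grid endpoints of every piece in a close pair, choose the displacement independently and uniformly in the $k$-ball of radius $\delta/2$. Use zero at the other grid points, and interpolate linearly. Pairs that are not close remain at least $\delta$ apart.

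A close pair is *bad* if its new distance is below $2\gamma\delta$. Fix the second piece, and fix the difference between the two endpoint displacements of the first. What remains is a translation in $\mathbb R^k$.

Divide the first piece into $O(1/\gamma)$ parts of length $\gamma\delta$. The bad translations lie in $O(1/\gamma)$ balls of radius $C\gamma\delta$. Integrating over the difference, the pair is bad with probability at most $C\gamma^{k-1}$.

Each bad event shares random variables with a bounded number $D$ of others. By the Lovász local lemma [13], all can be avoided if each has probability at most $1/(\mathrm e(D+1))$. This holds for small $\gamma$, since $k\ge2$. Finally, round the displacements to a grid of mesh $\gamma\delta/(10\sqrt k)$ containing zero. This proves (a). For (b), randomize only the additional curve. ∎

We apply Lemma 2 in stages $j=0,\dots,J$, with $\delta=\delta_j$. At stage $j$, first apply (a) to the edges of class $j$. Then apply (b), against these edges, to each curve of higher class separately.

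The hypotheses hold at every stage. Slopes increase by at most two per stage. Over an interval of length $2\delta_j$, the total earlier displacement of a class-$j$ edge is one of boundedly many uniformly Lipschitz functions. If the edge now meets a given $\delta_j$-ball, it originally met one of boundedly many balls of radius $C\delta_j$. Lemma 1 then bounds $m$ by a constant.

Later stages move curves by only $o(\delta_j)$. Hence there are widths $w_j=c\delta_j$ such that, in the final configuration,

$$\text{each class-}j\text{ edge is at least }8w_j\text{ from all curves of other colours and class}\ge j. \tag{14}$$

*Lemma 3:* A curve is moved only at points that are crowded for its colour.

*Proof:* We show by induction that a point moved at stage $j$ was originally within $C_jM\delta_i$ of an original class-$i$ edge of another colour, for some $i\le j$. This suffices because $C_j\le M$ for small $\sigma$.

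We may assume that stage $j$ is the first to move the point $z$. Then $z$ is within $C\delta_j$ of a point $z'$ on a class-$j$ edge of another colour, in its position before that stage. If $z'$ did not move at any stage up to $j-2$, it is within $CM\delta_j$ of its original position, and we take $i=j$.

Otherwise, $z'$ first moved at a stage $j'\le j-2$, and has moved by at most $2\delta_{j'}$ in total. By the induction hypothesis for $z'$, the point $z$ is within $CM\delta_i=o(\rho)$ of an original edge of some class $i\le j'$.

That edge cannot have the colour of $z$. Within one colour, classes at least $j$ and classes at most $j-2$ are separated in $s$ by a whole generation, of length at least $c\rho$. ∎

### C. From Geometry to Feedback

Let $D_a$ be the union of the open $w_j$-neighbourhoods of the final edges of colour $a$, where $j$ is the class of the edge.

For each value $p$ of $p_a$, take the slab $\{p-\rho+\sigma^4<s<p\}$. Remove the closed $2w_j$-neighbourhoods of all edges of trees with $p_a<p$, and call the remainder $\Lambda_p$. Define

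$$\Omega_p=\Lambda_p\cup\bigcup_{a:\,p_a=p}D_a,\qquad \Omega=\{s>S\}\cup\bigcup_p\Omega_p.$$

By (14), distinct sets $D_a$ are at least $\sigma^4$ apart, and so are distinct sets $\Omega_p$.

Define the reference drift $\beta(x)=\beta_a(s)$ within distance $\sigma^4/3$ of $D_a$, and $\beta(x)=v(0,x)$ elsewhere. It is bounded, with first component at least $c_0$. Let $H(x)$ be the probability that the diffusion with drift $\beta$, started at $x$, never leaves $\Omega$. Put

$$G(x)=\min\{1,\ \sigma^2\log(1/H(x))\}.$$

*Lemma 4:* There is a bounded Borel drift $b$ whose diffusion satisfies, for every $x$,

$$\mathbb E_x\int_0^T|b-\beta|^2(X_t)\,dt\le2G(x),\qquad \mathbb P_x\Big(\max_{t\le T}\operatorname{dist}(X_t,\Omega)\ge\sigma^4/3\Big)\le2G(x).$$

*Proof:* Let $\eta=\exp(-1/\sigma^2)$. For a large $K$, define

$$\psi(x)=\eta+(1-\eta)\,\mathbb E_x^\beta\exp\Big(-K\int_0^\infty\mathbf 1_{\Omega^c}(X_t)\,dt\Big).$$

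The Feynman–Kac formula and interior elliptic estimates [14] show that $\psi\in W^{2,q}_{\rm loc}$ for every finite $q$, that $\nabla\psi$ is bounded, and that

$$\tfrac12\sigma^2\nabla^2\psi+\beta\cdot\nabla\psi=K\mathbf 1_{\Omega^c}(\psi-\eta)\ge0.$$

Here $\nabla^2$ is the Laplacian. Set $\Phi=-\sigma^2\log\psi$ and $b=\beta-\nabla\Phi$. Then $0\le\Phi\le G$ and

$$\tfrac12\sigma^2\nabla^2\Phi+b\cdot\nabla\Phi\le-\tfrac12|b-\beta|^2.$$

By the Itô–Krylov formula [15], $\Phi(X_t)+\frac12\int_0^t|b-\beta|^2$ is a nonnegative supermartingale. This gives the first bound.

Since $\beta$ is bounded, $\psi\to\eta$ as $K\to\infty$, uniformly at distance at least $\sigma^4/3$ from $\Omega$. For large $K$ we thus have $\Phi\ge1/2$ there. The maximal inequality gives the second bound. ∎

*Lemma 5:* This drift satisfies

$$L(b)\le C\Big(\rho^2+\int G\,d\mu+\mu\Big(\mathbb R^n\setminus\bigcup_p\Lambda_p\Big)\Big). \tag{15}$$

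*Proof:* Let $Z'=\int_0^T|b-\beta|(X_t)\,dt+\sigma\sup_{t\le T}|W_t|$. Consider a path that starts in $\Lambda_p$ and stays within $\sigma^4/3$ of $\Omega$. We claim that

$$|\beta(X_t)-v(t,X_t)|\le C(\rho+Z')\qquad(t\le T). \tag{16}$$

This is immediate if $Z'>1$. Otherwise, the path does not approach $\{s>S\}$, so by continuity it stays within $\sigma^4/3$ of $\Omega_p$. Its distance coordinate $s_t$ exceeds $p+\rho$ at all times after $t_1=C(\rho+Z')$.

Near $D_a$, we have $\beta(x)=v(\Theta_a(s),x)+O(\rho)$. Before $t_1$, both $t$ and any relevant $\Theta_a(s_t)$ are $O(\rho+Z')$, which gives (16).

After $t_1$, the path stays near a single $D_a$. Up to an error $O(Z')$, $s_t$ then solves the same scalar Lipschitz integral equation as the first coordinate of $x_a$. Gronwall's inequality gives $|\Theta_a(s_t)-t|\le C(\rho+Z')$, and (16) follows.

On all other paths, $|\beta-v|$ is bounded. Squaring (16) and applying Lemma 4 proves (15). ∎

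### D. Cost of Following a Route

Let $d(x)$ be the distance from $s$ to $\rho\mathbb Z$. Call $x$ *good* if $d(x)\ge\rho^3$ and no curve endpoint on its route is crowded. The distance coordinate modulo $\rho$ has density at most $C/\rho$. By (13), the points that are not good have mass at most $CNM^{2k}\rho^2$.

Fix a good point $x$ of cell $a$. By Lemma 3, its displaced route is continuous and still starts at $x$. By (14), $x\in\Lambda_{p_a}$.

Let $z(t)$ follow this route, with $\dot s=-1$ on the backward part and $\dot s=(\beta_a(s))_1$ afterwards. Define the nondecreasing radius

$$w(t)=\begin{cases}c\min\{w_J,\ d(x)+t\}&\text{on the approach curves},\\ w_j&\text{on edges of class }j.\end{cases}$$

The open ball $\mathbb B(z(t),w(t))$ lies in $\Omega$. On edges this holds by definition. On approach curves it follows from (14), since their distance from the two faces of the slab is at least $c\min\{d(x)+t,\rho^{3/2}\}$. Throughout the ball, $\beta$ is within $C\rho$ of $\beta_a(z_1(t))$.

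The displacements have bounded slopes and vanish outside the crowded part of the route. Together with (11), this gives

$$\mathcal E(x):=\int\sup_{\mathbb B(z(t),w(t))}|\dot z(t)-\beta|^2dt\le C\Big(N\rho^2+\frac{\rho^3}{l(x)}+Q(x)\Big). \tag{17}$$

The middle term also covers the backward part, because $l(x)\le3\rho^{3/2}$ whenever that part is present. By (12) and $\sigma^2=\theta\rho^2$,

$$\sigma^4\int\frac{dt}{w(t)^2}\le C\Big(\frac{\sigma^4}{d(x)}+NM^2\rho^2\Big). \tag{18}$$

Let $P_0$ be the probability that $\sigma|W_t|<w(t)$ along the whole route. Divide time into the $O(N)$ intervals on which $2^i\le w(t)<2^{i+1}$, and let $T_i$ be their lengths. It suffices that the increments of $\sigma W$ from the start of each interval stay below $2^{i-2}$.

These events are independent. By the Brownian small-ball estimate, each has probability at least $c\exp(-C\sigma^2T_i/4^i)$. Hence

$$\log(1/P_0)\le CN+C\sigma^2\int w(t)^{-2}dt. \tag{19}$$

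Let $\mathcal D$ be the Girsanov density of the $\beta$-diffusion with respect to the law of $z+\sigma W$, stopped on leaving the moving ball. Under the latter law, $\mathbb E\,\mathcal D^{-1}\le\exp(\mathcal E(x)/\sigma^2)$. By the Cauchy–Schwarz inequality, the $\beta$-diffusion stays in the moving ball with probability at least $P_0^2\exp(-\mathcal E(x)/\sigma^2)$.

It then has $s>S+1$. Since its forward drift is at least $c_0$, it remains in $\{s>S\}$ forever with probability at least $1/2$. Therefore

$$G(x)\le\mathcal E(x)+2\sigma^2\log(1/P_0)+\sigma^2\log2.$$

The integrals of $1/l$ and $1/d$ over the good points are at most $CN/\rho$. Use (13) and (17)–(19) on the good points, and $G\le1$ elsewhere. Then (15) gives

$$L(b)\le CNM^{2k}\rho^2\le C\rho^{2-k/J}\log(1/\rho).$$

Choosing $J$ large proves (7).

Finally, mollify $b$ at fixed $\sigma$. The mollified drifts are smooth, uniformly bounded, and converge to $b$ almost everywhere. Their losses converge to $L(b)$ by Girsanov's theorem and dominated convergence. This completes the proof of Theorem 3. ∎

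## VII. Conclusion

An increasing distance does not by itself replace time when the initial state varies. Under the stated assumptions, it does so once two further controllable states are available to record where the trial began. For fully actuated minimum-energy problems, keeping this record against noise costs $\sigma^{4(n-1)/(2n+1)+o(1)}$. The lower bound applies to every learning method that returns a time-invariant state feedback, regardless of its data or parametrization.

The near-optimal policies constructed here have fine spatial structure, so the results do not guarantee good performance from a small set of basis functions. Theorem 1 allows three states and one bounded input, but it does not cover the particular sampled, nonsmooth model of [1]. Two questions remain open: the noise exponent for underactuated plants, and whether the factor $\sigma^{-\kappa}$ in (7) can be removed.
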